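# A short proof of the stability of importance sub-sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chopin's theorem on importance sub-sampling states that reweighting the posterior given $n$ observations into the posterior given $n+p$ observations has bounded relative variance when $p/n\to r>0$. We give a short proof, under the original conditions on the likelihood, which bounds the weight directly and uses no asymptotic expansion. The statement needs a correction, since its almost sure form fails even for a normal mean. We prove that the bound holds in probability, and on almost every path along which the two maximum likelihood estimates differ by $O(n^{-1/2})$. The prior is proper, and is continuous and positive at the true parameter. The function of interest is square-integrable under the prior, and no nontrivial linear combination of its components is constant near the true parameter. For vector functions the bound concerns eigenvalues, and it extends to matrix entries when the Jacobian has full row rank.

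*Key words:* Batch importance sampling, Likelihood ratio, Particle filter methods, Posterior concentration, Relative variance.

## 1 Introduction

The particle filter of Chopin (2000, 2002) reaches a posterior distribution by adding the observations in batches. Its batch sizes are justified by Theorem 1 of that paper, according to which a batch proportional to the current sample costs only a bounded factor in Monte Carlo variance. The original argument establishes a Laplace expansion with remainder, extends it to integrands containing two likelihoods, and combines three expansions whose leading terms cancel. We know of no other proof.

Our aim is to replace these computations by a few inequalities. Near the true parameter, each posterior lies between two Gaussian curves. The later posterior is the narrower one, so the ratio of the two is bounded there. The rest of the space is handled by the fact that a likelihood ratio has mean at most one.

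The theorem cannot be proved exactly as printed. The original argument works with a fixed sequence of observations in a set of probability one, and in that sense the conclusion is false (§4.1). We prove it in probability. For the functions covered by the original argument, we also determine, up to a null set, the sequences for which the printed conclusion holds.

Throughout, $\Theta\subset\mathbb R^K$ is open and the observations are generated by the parameter $\theta_0\in\Theta$. They need not be independent or identically distributed. We write $\pi=\pi_0$ for the prior density, $\pi_n$ for the posterior given $y_{1:n}$, $\hat\theta_n$ for the maximum likelihood estimate, and $m=n+p$. Results of the original paper are numbered as in Chopin (2000).

Section 2 recalls the measure of efficiency and earlier work. Section 3 states the results, and Section 4 gives counterexamples to stronger statements. The appendix contains the proofs and does not depend on Section 4.

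## 2 Importance sampling

### 2.1 Relative variance

Let $f$ be a target density, $g$ an instrumental density, $h:\Theta\to\mathbb R^L$, and $\mu=E_f(h)$. The asymptotic variance of self-normalized importance sampling, and its relative version, are
$$V_{f/g}(h)=\int \frac fg\,(h-\mu)(h-\mu)'f\,d\theta,\qquad \tau_{f/g}(h)=V_{f/g}(h)\,[\mathrm V_f(h)]^{-1}.$$
The eigenvalues of $\tau_{f/g}(h)$ are nonnegative, and the largest is
$$\max_{\|u\|=1}\ \frac{u'V_{f/g}(h)u}{u'\mathrm V_f(h)u}\ \le\ \sup_\Theta\frac fg. \tag{1}$$
When $L=1$, this eigenvalue is $\tau_{f/g}(h)$ itself.

### 2.2 Concentrating targets

Bounded weights are a classical condition for finite variance (Geweke, 1989). The issue here is uniformity as the target concentrates. Chopin (2004) and Schillings et al. (2020) use Laplace's method to study this question when the particles come from a fixed distribution, and the latter also treat Gaussian proposals. Marion et al. (2018) observe that adding data can produce unexpectedly large $L_2$ distances between successive posteriors.

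The tools we use are classical. Enclosing a log-likelihood between two quadratics is standard in posterior asymptotics (Walker, 1969; Spokoiny, 2012). Bounding integrated likelihood ratios through their mean is familiar from consistency proofs (Schwartz, 1965). Deducing tightness from a local quadratic approximation belongs to Le Cam's theory (Le Cam and Yang, 2000). Our contribution is to combine them into a local version of (1).

## 3 Importance sub-sampling

Let $p=p_n$ satisfy $p/n\to r>0$, and put
$$w=\frac{\pi_m}{\pi_n},\qquad \tau_n=\tau_{\pi_m/\pi_n}(h),\qquad D_n=n|\hat\theta_m-\hat\theta_n|^2.$$
Here $|v|^2=\frac12v'I(\theta_0)v$, where $I(\theta_0)$ is the Fisher information. Euclidean and operator norms are written $\|\cdot\|$. Let $\rho_n$ be the largest eigenvalue of $\tau_n$. As usual, $X_n=O_P(1)$ means that $\limsup_n\mathrm P(\|X_n\|>x)\to0$ as $x\to\infty$.

We call $h$ *nondegenerate* if there is no $u\neq0$ for which $u'h$ is almost everywhere constant on a neighbourhood of $\theta_0$.

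**Theorem 1** *Assume conditions 1 to 4 of the appendix, and let the prior be proper, and continuous and positive at $\theta_0$. Let $h$ be measurable and nondegenerate, with $\int\|h\|^2\pi<\infty$. Then, for a constant $C$ depending only on $r$,*
$$\rho_n=O(e^{CD_n})\ \text{ almost surely},\qquad D_n=O_P(1).$$
*Hence $\tau_n=O(I_L)$ in probability, in the sense that $\rho_n=O_P(1)$. Moreover, $\rho_n=O(1)$ on almost every path along which $D_n$ is bounded.*

Conditions 1 to 4 are those of Chopin (2000). The other hypotheses compare with the original ones as follows.

- The integrability of $\|h\|^2\pi$ is the case $n=0$ of the original hypothesis, with $\pi_0$ a probability density.
- The original proof applies its Laplace expansion to the prior, which must therefore be $\mathcal C^3$ and positive at $\theta_0$.
- That proof also takes $\mathrm V_{\pi_m}(h)$ to be of exact order $1/m$ in every direction. For smooth $h$, this requires a Jacobian of rank $L$ at $\theta_0$. Nondegeneracy is weaker, and we need no smoothness of $h$.

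The following complement covers the entrywise reading of $O(I_L)$ and gives a converse. It also removes the restrictions on $h$ in the identically distributed case.

**Proposition 2** *(i) In Theorem 1, suppose also that $h$ is $\mathcal C^1$ near $\theta_0$, with a Jacobian of rank $L$ at $\theta_0$. Then $\|\tau_n\|=O_P(1)$. On almost every path, $\|\tau_n\|=O(1)$ if and only if $D_n=O(1)$.*

*(ii) Suppose that the observations are independent and identically distributed under each $\theta$, that conditions 1 to 4 hold, and that the prior is continuous and positive at $\theta_0$. The prior may be improper, provided that some fixed $\pi_k$ is almost surely proper. Then $\sup_\Theta w=O_P(1)$. Hence $\rho_n=O_P(1)$ for every $h$ whose posterior variance is finite and invertible.*

## 4 Examples

### 4.1 Normal mean

Take independent $y_i\sim\mathcal N(\theta,1)$, the prior $\mathcal N(0,1)$, $\theta_0=0$ and $p=n+1$. Conditions 1 to 4 hold. Put
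$$Y_n=y_1+\dots+y_n,\qquad s=(m+1)^{-1/2},\qquad \xi_n=s(Y_m-2Y_n).$$
The variable $z=(\theta-s^2Y_m)/s$ is $\mathcal N(0,1)$ under $\pi_m$ and $\mathcal N(-\xi_n,2)$ under $\pi_n$. Completing the square shows that, in this variable, $\pi_m^2/\pi_n$ is $\kappa_n$ times the density of $\mathcal N(\xi_n/3,2/3)$, where
$$\kappa_n=\frac2{\sqrt3}\,e^{\xi_n^2/3}.$$
For $h(\theta)=\theta$ we obtain $\tau_n=\kappa_n(2/3+\xi_n^2/9)$.

Now $\xi_n$ converges in law to $\mathcal N(0,1)$, so $\limsup|\xi_n|$ exceeds any given level with positive probability. It is a tail variable, hence infinite almost surely. Therefore
$$\limsup_{n\to\infty}\tau_n=\infty\quad\text{almost surely}.$$
This also locates the error in the original proof. Lemma 3 of Chopin (2000) would give $\kappa_n\to2/\sqrt3$, because it combines quadratic forms centred at $\hat\theta_n$ and $\hat\theta_m$ as if their centres coincided.

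The same model shows that the rank condition cannot be omitted from Proposition 2(i). For $h(\theta)=(\theta,\theta^2)'$,
$$h-\mu=\begin{pmatrix}s&0\\2s^3Y_m&s^2\end{pmatrix}\begin{pmatrix}z\\z^2-1\end{pmatrix}.$$
The $(1,2)$ entry of $\tau_n$ is then $\kappa_n\{(\xi_n/3)^3+\xi_n/3\}/(2s)$, which is not $O_P(1)$.

### 4.2 Observations with different distributions

We show that, for general independent observations, neither nondegeneracy nor properness can be omitted from Theorem 1.

Let $x_i$ follow the von Mises location model on $\mathbb R/\mathbb Z$ with unit concentration, parametrized by $\Theta_0=(-1/2,1/2)$, with $\theta_0=0$. The log-likelihood is a constant plus a sinusoid peaking at $\hat\theta_n\to0$. Its amplitude is at most $n$, and is asymptotic to a positive multiple of $n$. Thus conditions 1 to 4 hold.

Add to $\Theta_0$ the intervals $\Theta_k=(k,k+1)$, $k\ge2$. Put $M_k=e^{k^2}$, and choose smooth positive functions $\gamma_k\le M_k$ of period one, with $\int_0^1\gamma_k=1$ and $\int_0^1\gamma_k^2\ge M_k/2$. We observe $y_i=(x_i,z_i)$, all components being independent. For $\theta\in\Theta_0$, each $z_i$ is uniform on $[0,1]$. For $\theta\in\Theta_k$, the $x_i$ have location $1/4$, and

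- $z_1$ is uniform on $[0,M_k]$, and $z_i$ is uniform on $[0,1]$ for $1<i<k$;
- $z_k$ has density $\gamma_k(z-\theta)$ on $[0,1]$;
- $z_i$ is uniform on $[0,M_i]$ for $i>k$.

On $\Theta_k$, the likelihood of data generated by $\theta_0$ is $L_n(1/4)F_n(\theta)$, where
$$F_n=\frac1{M_k}\quad(1\le n<k),\qquad F_n=\frac{\gamma_k(z_k-\theta)}{M_kM_{k+1}\cdots M_n}\quad(n\ge k).$$
Since $F_n\le1$, conditions 1 to 3 still hold. So does condition 4, because a compact set meets finitely many $\Theta_k$. The weight is bounded for fixed $n\geq 1$ and $p$.

Take $p=n$, and a prior proportional to $1$ on $\Theta_0$ and to $q_k$ on $\Theta_k$, with $\sum q_k/M_k<\infty$. Both normalizing constants are $e^{O(n)}$, so
$$\int_{\Theta_m}\frac{\pi_m^2}{\pi_n}=e^{O(n)}\,\frac{q_m}{M_m}\int_0^1\gamma_m^2=e^{O(n)}q_m. \tag{2}$$

First let $q_k=2^{-k}$, which gives a proper prior, and let $h$ be the indicator of $\Theta\setminus\Theta_0$. This function is smooth and bounded on $\Theta$, but degenerate. As $\int_{\Theta_k}F_m\le1/M_m$ for every $k$, we have $\mathrm V_{\pi_m}(h)\le\mu\le e^{O(n)}/M_m$. By (2), $\tau_n\ge e^{m^2-O(n)}\to\infty$ almost surely.

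Next let $q_k=2^{-k}M_k$. The prior is improper, although $\pi_n$ is proper for all $n\ge1$. Take $h(\theta)=\theta$ on $\Theta_0$ and $h=1$ elsewhere. The posterior mass outside $\Theta_0$ is $O\{L_m(1/4)/\int_{\Theta_0}L_m\}$, which tends to zero, so $\mu\le1/2+o(1)$. Since $\mathrm V_{\pi_m}(h)\le1$, (2) again gives $\tau_n\to\infty$ almost surely.

## 5 Conclusion

Under the assumptions of Theorem 1, a batch proportional to the current sample inflates the variance by a factor that is bounded in probability. This follows from a bound on the weight near $\theta_0$, without evaluating any posterior moment. The bound depends on the random displacement $D_n$ of the estimate, so an infinite run may contain arbitrarily inefficient batches.

## Appendix - Proof of Theorem 1

Let $L_n$ be the likelihood of $y_{1:n}$, and let $l_n=\log L_n$ be of class $\mathcal C^3$. The following conditions are assumed to hold almost surely.

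1. The maximizer $\hat\theta_n$ of $L_n$ exists and tends to $\theta_0$.
2. The matrix $-n^{-1}\nabla^2l_n(\hat\theta_n)$ tends to the positive definite matrix $I(\theta_0)$.
3. For every small enough $\delta>0$,
$$\limsup_{n\to\infty}\ \frac1n\sup_{\|\theta-\hat\theta_n\|>\delta}\{l_n(\theta)-l_n(\hat\theta_n)\}<0.$$
4. The third derivatives of $l_n/n$ are bounded on each compact subset of $\Theta$, uniformly in $n$.

Fix $b>1$ with $b^3<1+r$. The symbols $\lesssim$ and $\gtrsim$ denote inequalities valid for large $n$ up to a positive constant. This constant may depend on the path, but not on $n$, $\theta$ or the unit vector $u$ used below.

The only probabilistic property of the model that we need is that, for fixed $\theta$ and $0\le i<j$,
$$R_{i,j}(\theta)=\frac{\mathrm P(y_{i+1:j}\mid y_{1:i},\theta)}{\mathrm P(y_{i+1:j}\mid y_{1:i},\theta_0)}\quad\text{satisfies}\quad E\{R_{i,j}(\theta)\}\le1. \tag{3}$$
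Indeed, given $y_{1:i}$, the expectation integrates the numerator over the set where the denominator is positive.

**Lemma 3 (Gaussian bounds)** *Almost surely, for every small enough closed ball $B$ centred at $\theta_0$, there is $c>0$ such that, for large $n$,*
$$-bn|\theta-\eta|^2\le l_n(\theta)-l_n(\eta)-\nabla l_n(\eta)'(\theta-\eta)\le-\frac nb|\theta-\eta|^2\qquad(\theta,\eta\in B), \tag{4}$$
$$n^{K/2}e^{-bn|\theta-\hat\theta_n|^2}\lesssim\pi_n(\theta)\lesssim n^{K/2}e^{-n|\theta-\hat\theta_n|^2/b}\qquad(\theta\in B), \tag{5}$$
$$\pi_n(\theta)\le e^{-cn}\pi(\theta)\qquad(\theta\notin B). \tag{6}$$

**Proof.** Take $B$ so small that $\pi$ lies between two positive constants on it. By condition 4, $\nabla^2l_n/n$ is Lipschitz near $\theta_0$, uniformly in $n$. By conditions 1 and 2, if $B$ is small and $n$ is large, $-\nabla^2l_n/n$ therefore lies between $I(\theta_0)/b$ and $bI(\theta_0)$ throughout $B$. Taylor's formula gives (4).

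Put $\bar L_n=L_n/L_n(\hat\theta_n)$. Taking $\eta=\hat\theta_n$ in (4) places $\bar L_n$ between the two exponentials in (5) on $B$. Outside $B$, conditions 1 and 3 give $\bar L_n\le e^{-2cn}$ for some $c>0$. Integrating these bounds yields $n^{-K/2}\lesssim\int\pi\bar L_n\lesssim n^{-K/2}$. Dividing $\pi\bar L_n$ by this integral gives (5) and (6). ∎

**Lemma 4** *Both $t_n=\sqrt n(\hat\theta_n-\theta_0)$ and $l_n(\hat\theta_n)-l_n(\theta_0)$ are $O_P(1)$.*

**Proof.** Put $s_n=\nabla l_n(\theta_0)/\sqrt n$, and fix $v\in\mathbb R^K$. By (4), almost surely for large $n$,
$$s_n'v\le b|v|^2+\log R_{0,n}(\theta_0+v/\sqrt n).$$
By (3) and Markov's inequality, the last term exceeds $x$ with probability at most $e^{-x}$. Taking for $v$ the coordinate vectors and their opposites gives $s_n=O_P(1)$. By (4) again,
$$0\le l_n(\hat\theta_n)-l_n(\theta_0)\le s_n't_n-|t_n|^2/b,$$
and both claims follow. ∎

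**Proof of Theorem 1.** Lemma 4 gives $\sqrt{D_n}\le|t_n|+|t_m|=O_P(1)$. It remains to prove the almost sure bound. Let $S=\sup_Bw$ and $\mu=E_{\pi_m}(h)$. For a unit vector $u$, put $\varphi=u'(h-\mu)$. By the expression for $\rho_n$ in (1), we must compare $\int\varphi^2w\,\pi_m$ with $\int\varphi^2\pi_m$.

*The weight on $B$.* The triangle inequality and $2xy\le(b-1)x^2+y^2/(b-1)$ give
$$bn|\theta-\hat\theta_n|^2\le b^2n|\theta-\hat\theta_m|^2+CD_n,\qquad C=\frac{b^2}{b-1}.$$
For large $n$ we have $b^2n\le m/b$. Dividing the upper bound (5) for $\pi_m$ by the lower bound for $\pi_n$ thus gives
$$S\lesssim e^{CD_n}. \tag{7}$$

*The integral outside $B$.* By (3) and Fubini's theorem,
$$\sum_{0\le i<j}j^{-3}\int(1+\|h\|^2)R_{i,j}\,\pi$$
has finite mean, so it is almost surely finite. In particular, $\int(1+\|h\|^2)R_{n,m}\pi\lesssim m^3$. By (5) and (6), $\pi_m\lesssim m^{K/2}\pi$ everywhere, so $\|\mu\|\lesssim m^{K/2}$ and $\varphi^2\lesssim m^K(1+\|h\|^2)$. Finally, $w=w(\theta_0)R_{n,m}\le SR_{n,m}$. Hence (6) gives
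$$\int_{\Theta\setminus B}\varphi^2w\,\pi_m\lesssim S\,m^{K+3}e^{-cm}. \tag{8}$$

*The posterior variance.* Take a ball $B'\subset B$ centred at $\theta_0$, whose diameter $d$ in the norm $|\cdot|$ satisfies $bd^2\le c/2$. Eventually $\hat\theta_m\in B'$, so (5) gives $\pi_m\gtrsim e^{-cm/2}$ on $B'$. By nondegeneracy, the covariance matrix $\Gamma$ of $h$ under the uniform law on $B'$ is positive definite. Therefore
$$\int\varphi^2\pi_m\gtrsim e^{-cm/2}\,u'\Gamma u\gtrsim e^{-cm/2}. \tag{9}$$

The integral of $\varphi^2w\,\pi_m$ over $B$ is at most $S\int\varphi^2\pi_m$. Adding (8) and using (9), we get, uniformly in $u$,
$$\int\varphi^2w\,\pi_m\le\{1+o(1)\}\,S\int\varphi^2\pi_m.$$
Thus $\rho_n\le\{1+o(1)\}S$, and (7) completes the proof. ∎

**Proof of Proposition 2.** (i) Choose $B$ so that $h$ is Lipschitz on it. By (5) and (6),
$$\int\varphi^2\pi_m\le\int\|h-h(\hat\theta_m)\|^2\pi_m\lesssim1/m.$$
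On the ball $A=\{\theta:m|\theta-\hat\theta_m|^2\le1\}$ we have $\pi_m\gtrsim m^{K/2}$. Let $U$ be uniform on $\{|v|\le1\}$, and let $J$ be the Jacobian of $h$ at $\theta_0$. Then $\sqrt m\{h(\hat\theta_m+U/\sqrt m)-h(\hat\theta_m)\}\to JU$ uniformly in $U$, and $JU$ has a positive definite covariance matrix. Consequently,
$$\int_A\varphi^2\pi_m\gtrsim1/m.$$
All eigenvalues of $W=\mathrm V_{\pi_m}(h)$ are therefore of exact order $1/m$. Since $W^{-1/2}\tau_nW^{1/2}$ is symmetric, it follows that $\rho_n\le\|\tau_n\|\lesssim\rho_n$.

On $A$ we also have $n|\theta-\hat\theta_n|^2\ge D_n/2-1$, so (5) gives $w\gtrsim e^{D_n/(2b)}$ there. Restricting $\int\varphi^2w\,\pi_m$ to $A$ yields $\rho_n\gtrsim e^{D_n/(2b)}$. Together with Theorem 1,
$$e^{D_n/(2b)}\lesssim\|\tau_n\|\lesssim e^{CD_n},$$
which proves (i).

(ii) Suppose first that the prior is proper. We have $\sup_\Theta w=w(\theta_0)\sup_\Theta R_{n,m}$. The first factor is $O_P(1)$ by (7) and Lemma 4, neither of which involves $h$. The logarithm of the second has the same law as $l_p(\hat\theta_p)-l_p(\theta_0)$, which is $O_P(1)$ by Lemma 4.

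If the prior is improper, condition on $y_{1:k}$ and apply this result to $y_{k+1},y_{k+2},\dots$ with the prior $\pi_k$. The shifted sequence has the same law as the original one, and $p/(n-k)\to r$. Dominated convergence removes the conditioning. The assertion on $\rho_n$ follows from (1). ∎
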